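# The method of analytic centers for ill-posed fractional problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generalized eigenvalue problem $\inf\{t \mid A(X)\preceq tB(X),\ X\succ0\}$ without assuming that the infimum is attained. Here $X$ is block-diagonal of order $n$, the values of $A,B$ are of order $m$, and $B(I)\succ0$. When $A$ and $B$ are positive linear maps, there are $\varepsilon$-solutions with condition number $O(\varepsilon^{-2(n-1)})$. The exponent is sharp, and the constant depends on the data. A bound uniform over all normalized positive numerators exists if and only if the rank of $B(X)$, $X\succeq 0$, depends only on the ranks of the blocks of $X$. For positive problems of Lyapunov type, such as the ellipsoidal bound on the joint spectral radius, we reach relative accuracy $\varepsilon$ in $O(n(m+n)\ln(2mn/\varepsilon))$ Newton steps for all real data, after an initialization that uses root extraction. For rational data, the quadratic decay rate of a polytopic differential inclusion can be approximated in polynomial time. With state feedback allowed, approximating this rate to any fixed accuracy is as hard as exact semidefinite feasibility.

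*Keywords:* Fractional programming; Generalized eigenvalue problem; Analytic centers; Condition measures; Quadratic stabilizability

## 1. Introduction

This paper concerns the complexity of the fractional problem

$$(\mathrm P)\qquad t^*=\inf\{t\mid A(X)\preceq tB(X),\ X\in\mathbb E,\ X\succ0\},\tag{1}$$

where

- $\mathbb E$ is the space of real symmetric block-diagonal matrices with given block sizes and total order $n$;
- $A$ and $B$ are linear maps from $\mathbb E$ to the space $S^m$ of symmetric $m\times m$ matrices;
- $B$ is *positive*, that is, $X\succeq0$ implies $B(X)\succeq0$, and $B(I)\succ0$.

We call (P) *positive* if $A$ is positive too. In the terminology of Nemirovski [15], $t^*$ is the regularized optimal value. The first four examples below are positive.

**Example 1** (*von Neumann's growth model*). All matrices are diagonal, so $A$ and $B$ are given by entrywise nonnegative matrices.

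**Example 2** (*Scalar design variables*). $X=\mathrm{Diag}(x)$, $A(X)=\sum_i x_iA_i$ and $B(X)=\sum_i x_iB_i$ with $A_i,B_i\succeq0$. Such pencils occur in eigenfrequency design; cf. [18].

**Example 3** (*Scalar ratios*). The values of $A$ and $B$ are diagonal. We minimize $\max_{i\le m}\langle A_i,X\rangle/\langle B_i,X\rangle$, where $A_i,B_i\in\mathbb E$ are positive semidefinite.

**Example 4** (*Lyapunov type*). $A$ is positive, and $B(X)=\mathrm{Diag}(X_{j_1},\dots,X_{j_k})$ is a list of blocks of $X$, with repetitions allowed. The inequalities $F_i^{T}XF_i\preceq tX$, $i\le N$, give the square of the ellipsoidal bound on the joint spectral radius [4]. The choice $A(X)=F^TB(X)F$ gives the square of the least norm of $F$ under block-diagonal similarity scalings [7].

**Example 5** (*Decay rate*). Given pairs $(F_i,G_i)$, $i\le N$, let $t^*$ be the infimum of those $t$ for which some $Q\succ0$ and some gain $K$ satisfy

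$$(F_i+G_iK)Q+Q(F_i+G_iK)^T\preceq tQ,\qquad i\le N.\tag{2}$$

The family is *quadratically stabilizable* if $t^*<0$. When there is no input ($G_i=0$), this is an instance of (P). In general the substitution $Y=KQ$ gives a generalized eigenvalue problem with an additional free variable [7].

Boyd and El Ghaoui [6] proposed the method of analytic centers for generalized eigenvalue problems. Polynomial bounds for this and related methods were found by Ye [24] for Example 1, and by Freund and Jarre [12], Nesterov and Nemirovskii [17] and Nemirovski [14,15]. In the semidefinite case, all bounds known to us contain a measure of well-posedness. The bound in [15] requires an optimal solution with a positive definite denominator, and it deteriorates as this denominator approaches a singular matrix. That paper gives an example with general side constraints, and remarks that without the assumption no complexity bound appears possible.

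The assumption already fails in Example 4 with a single Jordan block. One can add a constraint $X\succeq\delta I$, but then one must know how small $\delta$ has to be. The general theory does not give a useful answer, because all solutions of a linear matrix inequality may have exponentially many digits [19,20]. Thus the familiar statement that these problems are solvable in polynomial time needs a proof. We determine when the assumption can be dropped, as follows.

1. On every positive problem the method converges linearly, at a rate polynomial in $m$ and $n$. The additive constant in the step count depends on the data (Theorems 7 and 10).
2. A condition measure $\chi(B)$ of the denominator bounds from both sides the worst conditioning over all normalized positive numerators. It is finite exactly when the rank of $B(X)$ is determined by the ranks of the blocks of $X$, and exactly when $t^*$ is continuous in the numerator (Theorem 11).
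3. In Example 4, relative accuracy $\varepsilon$ is reached in a number of operations that depends only on $m,n,\varepsilon$, if root extraction is allowed (Theorem 14).
4. Examples 1–4, and Example 5 without input, can be approximated in polynomial time in the bit model (Theorem 15).
5. With input, Example 5 is polynomial-time equivalent to exact semidefinite feasibility, even if one need only distinguish $t^*=-\infty$ from $t^*=2$. Stabilizing gains may have to be doubly exponential (Theorem 16).

We do not improve the bound of [15] for well-posed problems. Nor do we obtain a polynomial-time algorithm for all positive problems: Remark 13 shows that their approximate solutions can be doubly exponentially ill-conditioned.

Several ingredients have precedents. Theorem 7 is the potential argument of [14,15] with an arbitrary feasible reference point. Shrinking large gaps between scales is a standard way to bound solutions of scaling problems; see [9], and [8] for related bounds for group actions. The measure $\chi(B)$ is modelled on the results of Tardos [22] and Vavasis and Ye [23] for linear programming. Our Hölder estimate is of the kind known for eigenvalues [10] and for the joint spectral radius [11]. The initialization in Section 6.1 adapts the lifting of Blondel and Nesterov [3]. The complexity of static *output* feedback, a nonconvex problem, is studied in [1]; Theorem 16 concerns a convex one.

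Section 2 collects the standard facts we use. Section 3 bounds the work of the method by the condition number of an approximate solution. Section 4 shows how to improve this condition number, and Section 5 states the resulting bounds, which are proved in the Appendix. Section 6 derives the complexity results.

## 2. Prerequisites

We write $\|\cdot\|$ for the spectral norm, $\operatorname{cond}X=\lambda_{\max}(X)/\lambda_{\min}(X)$, and $|u|_P^2=u^TPu$. Projections are orthogonal, and $\Pi^\perp=I-\Pi$. The symbol $O(1)$ denotes absolute constants.

**P.0** (elementary). *A positive map $C$ is monotone, and $\|C(X)\|\le\|C(I)\|\,\|X\|$. For $P\succeq0$ and $0<\eta\le1$,*

$$|u+v|_P^2\le(1+\eta)|u|_P^2+(2/\eta)|v|_P^2 .$$

*If $\Pi_1+\dots+\Pi_k=I$ are projections and $Y\succeq0$, then $Y\preceq k\sum_i\Pi_iY\Pi_i$. A linear functional that is nonnegative on the semidefinite cone of $\mathbb E$ and vanishes at a projection $\Pi\in\mathbb E$ depends only on $\Pi^\perp X\Pi^\perp$.*

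**P.1** (see [16, Section 2.2]). *Let $\Phi$ be a log-determinant barrier with bounded domain. Started at $X$, the damped Newton method reaches a point with Newton decrement at most $0.2$ in $O(1)(1+\Phi(X)-\min\Phi)$ steps. At such a point $\Phi\le\min\Phi+1$.*

**P.2** (see [13, Theorem 3.2.1]). *Suppose a closed convex set lies in a known ball of radius $R$ and has a polynomial-time separation routine. Given $r>0$, in time polynomial in the input length and $\ln(R/r)$ one can either find a point of the set or conclude that it contains no ball of radius $r$.*

**P.3** (quantifier elimination [2, Chapter 14] and Cauchy's bound on roots; cf. [20]). *There is a polynomial $q$ with the following property. Consider a system of quadratic equations and inequalities with integer coefficients and bit length $L$. If its solution set projects onto a coordinate half-line $[a,\infty)$ with $a>0$, then $2^{-2^{q(L)}}<a<2^{2^{q(L)}}$.*

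## 3. The path of centers and basic updating scheme

### 3.1. Assumptions and notation

Applying a congruence in $S^m$ and scaling $A$, we may assume

**A.** $B(I)=I$, and $\|A(X)\|\le\|X\|$ for all $X\in\mathbb E$.

We then call (P) *normalized*. By P.0, for positive $A$ the second condition means $A(I)\preceq I$, and then $0\le t^*\le1$. When $t^*$ is finite, put

$$\Theta(\varepsilon)=\inf\{\operatorname{cond}X\mid X\succ0,\ A(X)\preceq(t^*+\varepsilon)B(X)\}.$$

This quantity will replace the well-posedness parameter of [15].

Let $S_t(X)=tB(X)-A(X)$. On the hyperplane $\operatorname{tr}X=n$ define

$$\Phi_t(X)=-\ln\det S_t(X)-\ln\det B(X)-\ln\det X,\qquad f(t)=\min_X\Phi_t(X).$$

The domain of $\Phi_t$ consists of the $X\succ 0$ with $S_t(X)\succ0$. Both $\Phi_t(X)$ and $f(t)$ are nonincreasing in $t$. We call $(t,X)$ *centered* if $\Phi_t(X)\le f(t)+1$.

### 3.2. Basic updating scheme

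Fix an absolute constant $\omega\ge2$. The first centered pair is obtained by applying P.1 to $\Phi_2$, starting at $I$. Given a centered pair $(t,X)$, let $g=\operatorname{tr}(S_t(X)^{-1}B(X))$ and proceed as follows.

(1) (*predictor step*) Choose $t^+\le t-1/(2g)$ and a point $\bar X$ with $\Phi_{t^+}(\bar X)\le f(t^+)+\omega$.

(2) (*corrector step*) Apply P.1 to $\Phi_{t^+}$, starting at $\bar X$, to get a centered pair $(t^+,X^+)$.

Any long-step rule that certifies the inequality in (1), as the dual bounds of [15] are designed to do, may be used.

**Lemma 6.** *The choice $t^+=t-1/(2g)$, $\bar X=X$ is admissible. Every admissible step satisfies $f(t^+)\ge f(t)+c$, where $c>0$ is an absolute constant.*

**Proof.** Let $\bar t=t-1/(2g)$. The eigenvalues $b_i$ of $S_t(X)^{-1}B(X)/(2g)$ are positive and have sum $1/2$. Hence

$$\Phi_{\bar t}(X)-\Phi_t(X)=-\sum_i\ln(1-b_i)\le1 .$$

So $\Phi_{\bar t}(X)\le f(t)+2\le f(\bar t)+2$, which is the first claim.

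Let $Y$ minimize $\Phi_{\bar t}$. Then $\Phi_t(Y)\le\Phi_{\bar t}(Y)\le f(t)+2$. Put $\mathcal M(Z)=\mathrm{Diag}(S_t(Z),B(Z),Z)$, and let $X_t$ minimize $\Phi_t$. By optimality of $X_t$, the eigenvalues $\xi_i$ of $\mathcal M(X_t)^{-1}\mathcal M(Z)$ satisfy $\sum_i(\xi_i-1)=0$ for every $Z$ in the domain. Therefore

$$\Phi_t(Z)-f(t)=\sum_i(\xi_i-1-\ln\xi_i).$$

For $Z=X$ and for $Z=Y$ this forces all $\xi_i\in[1/21,5]$. Thus $S_t(Y)\preceq105\,S_t(X)$ and $B(Y)\succeq B(X)/105$, and

$$f(t^+)\ge f(\bar t)\ge\Phi_t(Y)+\frac{\operatorname{tr}(S_t(Y)^{-1}B(Y))}{2g}\ge f(t)+\frac1{2\cdot105^2}.\qquad\square$$

**Theorem 7.** *Let* (P) *be normalized, let $t^*$ be finite, and let $0<\varepsilon\le1$. The method produces a feasible pair $(t,X)$ with $t\le t^*+\varepsilon$ within*

$$O(1)\,(m+n)\ln\frac{3n\,\Theta(\varepsilon/2)}{\varepsilon}$$

*Newton steps.*

**Proof.** On the domain of $\Phi_2$ we have $S_2(X)\preceq3nI$, $B(X)\preceq nI$ and $\det X\le1$. So $f(2)\ge-2m\ln(3n)$. Since $\Phi_2(I)\le0$, the first centering takes $O(1)m\ln(3n)$ steps. Each later corrector takes $O(1)$ steps.

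Let $Z$ be feasible at level $t^*+\varepsilon/2$, with $\operatorname{tr}Z=n$ and $\operatorname{cond}Z=\theta$. Then $Z\succeq I/\theta$, $B(Z)\succeq I/\theta$ and $S_{t^*+\varepsilon}(Z)\succeq\varepsilon I/(2\theta)$. Hence

$$f(t^*+\varepsilon)\le(2m+n)\ln\theta+m\ln(2/\varepsilon).$$

As long as $t\ge t^*+\varepsilon$, the value $f(t)$ stays below this bound. By Lemma 6 it rises by at least $c$ in each iteration. $\square$

The method never needs to know $\Theta$. It remains to bound this quantity.

## 4. Closing spectral gaps

### 4.1. Tails

We shall enlarge the part of $X$ that lies below a wide gap in its spectrum. This part is feasible on a subspace, and the next lemma estimates its violation elsewhere.

**Lemma 8.** *Let* (P) *be positive and normalized, $0\le t\le2$ and $0<\eta\le1$. Let $T\in\mathbb E$ satisfy $0\preceq T\preceq\nu I$. Let $R$ be a projection in $\mathbb R^m$ such that $|w|^2_{A(T)}\le t|w|^2_{B(T)}$ for all $w\in\ker R$. Then*

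$$A(T)\preceq(t+6\eta)B(T)+\frac{10\nu}{\eta}R .$$

**Proof.** Write $u=v+w$ with $v=Ru$. Both $A(T)$ and $B(T)$ are at most $\nu I$. Using P.0 twice,

$$
\begin{aligned}
|u|^2_{A(T)}&\le(1+\eta)\,t\,|w|^2_{B(T)}+\frac{2\nu}{\eta}|v|^2\\
&\le(1+\eta)^2t\,|u|^2_{B(T)}+\big((1+\eta)t+1\big)\frac{2\nu}{\eta}|v|^2 .
\end{aligned}
$$

Finally, $(1+\eta)^2t\le t+6\eta$ and $(1+\eta)t+1\le5$. $\square$

### 4.2. Closing all gaps at once

Given $\lambda_1\ge\dots\ge\lambda_r>0$ and $\Gamma\ge2$, let $\mathcal J=\{j\mid\lambda_{j+1}<\lambda_j/\Gamma\}$. Define

$$\mu_1=\lambda_1,\qquad\frac{\mu_{j+1}}{\mu_j}=\max\Big\{\frac{\lambda_{j+1}}{\lambda_j},\frac1\Gamma\Big\},\qquad\beta_j=\frac{\mu_{j+1}}{\lambda_{j+1}}-\frac{\mu_j}{\lambda_j}.$$

The $\mu_i$ are nonincreasing and $\mu_1/\mu_r\le\Gamma^{r-1}$. We have $\beta_j=0$ for $j\notin\mathcal J$, and $\mu_{j+1}=\mu_j/\Gamma$ for $j\in\mathcal J$. Consequently

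$$\mu_i=\lambda_i\Big(1+\sum_{j\in\mathcal J,\,j<i}\beta_j\Big),\qquad0\le\beta_j\lambda_{j+1}\le\frac{\mu_j}{\Gamma}\ \ (j\in\mathcal J),\qquad\sum_{j\in\mathcal J,\,j\ge i}\mu_j\le2\mu_i .\tag{3}$$

Apply this to the eigenvalues of a matrix $X\succ0$ from $\mathbb E$. For $j\in\mathcal J$, let $\Pi_j$ be the spectral projection for $\lambda_1,\dots,\lambda_j$, and let $T_j=X\Pi_j^\perp$. Both matrices belong to $\mathbb E$, and $0\preceq T_j\preceq\lambda_{j+1}I$.

**Lemma 9.** *Suppose that $A(X)\preceq t'B(X)$, and that for some $\gamma\ge0$*

$$A(T_j)\preceq t'B(T_j)+\gamma\lambda_{j+1}B(\Pi_j),\qquad j\in\mathcal J .$$

*Then $X'=X+\sum_{j\in\mathcal J}\beta_jT_j$ satisfies $\operatorname{cond}X'\le\Gamma^{n-1}$ and $A(X')\preceq(t'+2\gamma/\Gamma)B(X')$.*

**Proof.** By (3), the eigenvalues of $X'$ are the $\mu_i$, and

$$\sum_{j\in\mathcal J}\beta_j\lambda_{j+1}\Pi_j\preceq\frac1\Gamma\sum_{j\in\mathcal J}\mu_j\Pi_j\preceq\frac2\Gamma X' .$$

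Add the assumed inequalities with weights $1$ and $\beta_j$, and use the monotonicity of $B$. $\square$

## 5. Main propositions

The proofs of the statements in this section are in the Appendix.

*Rate of convergence.* Positivity alone controls the dependence on $\varepsilon$.

**Theorem 10.** *For every positive normalized problem there is a constant $C$, depending on $A$ and $B$, such that $\Theta(\varepsilon)\le C\varepsilon^{-2(n-1)}$ for $0<\varepsilon\le1$.*

By Theorem 7, the method therefore needs at most $O(1)\,n(m+n)\ln(2/\varepsilon)+C'$ Newton steps, where $C'$ does not depend on $\varepsilon$.

*Uniform bounds.* Let $B$ be positive with $B(I)=I$. Define

$$\chi(B)=\sup\{1/\sigma\mid\sigma\text{ is a positive eigenvalue of }B(\Pi),\ \Pi\in\mathbb E\text{ a projection}\}\in[1,\infty].$$

In Example 4, $B(\Pi)$ is a projection, so $\chi=1$. In Examples 1 and 2 there are finitely many projections, so $\chi$ is finite. Let $\mathcal A$ be the set of positive maps $A$ with $A(I)\preceq I$.

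**Theorem 11.** (i) *For $0<\varepsilon\le1/(4n)$,*

$$\chi(B)\ \le\ \sup_{A\in\mathcal A}\Theta(\varepsilon)\ \le\ \Big(\frac{1280\,\chi(B)}{\varepsilon^2}\Big)^{n-1}.\tag{4}$$

*The upper bound holds for all $0<\varepsilon\le1$.*

(ii) *The following are equivalent:*

- (a) $\chi(B)<\infty$;
- (b) *for $X\succeq0$, the rank of $B(X)$ depends only on the ranks of the blocks of $X$;*
- (c) *$t^*$ is a continuous function of $A\in\mathcal A$.*

(iii) *If $\chi(B)<\infty$, and $A,A'\in\mathcal A$ satisfy $\|A(X)-A'(X)\|\le\delta\|X\|$ for all $X$, then*

$$|t^*(A)-t^*(A')|\le72\sqrt{\chi(B)}\;\delta^{1/(2n-1)} .$$

In particular, the method solves every positive normalized problem to accuracy $\varepsilon$ in

$$O(1)\,n(m+n)\ln(2\chi(B)/\varepsilon)\tag{5}$$

Newton steps, whatever the numerator is.

*Two further classes.* In Example 3 the measure $\chi(B)$ may be infinite, and in Example 5 the numerator is not positive. The same construction still applies.

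**Proposition 12.** *Let $0<\varepsilon\le1$.*

(i) *In Example 3, suppose $\operatorname{tr}B_i=1$ and $\operatorname{tr}A_i\le1$. Let $\sigma$ be the least positive eigenvalue of any matrix $\sum_{i\in S}(A_i+B_i)$, $S\subset\{1,\dots,m\}$. Then $\Theta(\varepsilon)\le1+(18m/(\sigma\varepsilon))^m$.*

(ii) *In Example 5 without input, suppose $\|F_i\|\le1/2$. Then the problem is normalized, $|t^*|\le1$, and $\Theta(\varepsilon)\le(18/\varepsilon^2)^{n-1}$.*

**Remark 13.** Three examples show the limits of these results.

(a) *The exponent $2(n-1)$ is sharp.* Let $J$ be the Jordan block of order $n\ge2$ with eigenvalue 1, and let $A(X)=J^TXJ/4$, $B(X)=X$. Then $\Theta(\varepsilon)\ge e^{-n-1}(4\varepsilon)^{-2(n-1)}$ for $\varepsilon\le1/4$.

(b) *Positivity of $A$ cannot simply be omitted, even when $\chi(B)=1$.* Take $X=\mathrm{Diag}(x_0,\dots,x_k)$ and the constraints

$$x_0\le tx_1,\qquad\begin{pmatrix}0&x_j\\x_j&0\end{pmatrix}\preceq t\begin{pmatrix}x_0&0\\0&x_{j+1}\end{pmatrix},\quad1\le j<k .$$

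Here $t^*=0$ and $\Theta(\varepsilon)\ge\varepsilon^{-2^{k-1}}$ for $\varepsilon\le1$. This is a variant of Khachiyan's example.

(c) *The constant in Theorem 10 can be doubly exponential.* There is a positive problem of bit length polynomial in $k$ with $t^*\le1/16$, for which every $X$ feasible at level $1/2$ has $\operatorname{cond}X\ge2^{2^{k+1}-4}$.

## 6. Complexity analysis

### 6.1. Problems of Lyapunov type

Bound (5) refers to absolute accuracy after normalization. This is weak when $t^*$ is much smaller than $\|A(I)\|$. In Example 4 a change of coordinates removes the difficulty.

**Theorem 14.** *Let* (P) *be of Lyapunov type, with arbitrary real data, and let $0<\varepsilon\le1$. One can either recognize that $t^*=0$ or find a feasible pair $(t,X)$ with $t\le(1+\varepsilon)t^*$, using*

$$O(1)\,n(m+n)\ln(2mn/\varepsilon)$$

*Newton steps. The initialization takes a number of arithmetic operations, comparisons and root extractions that is polynomial in $m$ and $n$.*

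For the ellipsoidal bound of $N$ matrices of order $n$, this is $O(1)Nn^2\ln(2Nn/\varepsilon)$ steps.

**Proof.** The adjoint $B^*$ sums, for each block of $X$, the diagonal blocks of its argument at the positions carrying that block. By P.0,

$$Y\preceq m\,B(B^*(Y)),\qquad B^*(B(X))\preceq mX\qquad(X,Y\succeq0).\tag{6}$$

Let $\mathcal S=B^*\circ A$. This is a positive map of $\mathbb E$ into itself. Let $\rho$ be its spectral radius, and let $d=\dim\mathbb E\le n^2$.

If $(t,X)$ is feasible, then $\mathcal S(X)\preceq mtX$ by (6). Iterating and using $X\succ0$, we get $\rho\le mt$. Hence $\rho\le mt^*$.

Conversely, for any $r>\rho$ the matrix

$$X_0=(r-\mathcal S)^{-1}(I)=\sum_{k\ge0}r^{-k-1}\mathcal S^k(I)$$

is positive definite and satisfies $\mathcal S(X_0)\preceq rX_0$. By (6), $A(X_0)\preceq mrB(X_0)$.

Compute the characteristic polynomial $z^d+c_1z^{d-1}+\dots+c_d$ of $\mathcal S$, and put $s=\max_k|c_k|^{1/k}$. The classical bound on roots gives $\rho\le2s$. Since $|c_k|\le\binom dk\rho^k$, also $s\le d\rho$. If $s=0$, then $r$ may be arbitrarily small, and $t^*=0$. Otherwise take $r=3s$ and $M=mr$, so that

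$$t^*\le M\le3dm^2\,t^* .$$

Factor $X_0=LL^T$ blockwise, and let $\hat L=\mathrm{Diag}(L_{j_1},\dots,L_{j_k})$. Then $B(LXL^T)=\hat LB(X)\hat L^T$. Replace $A$ by

$$\tilde A(X)=M^{-1}\hat L^{-1}A(LXL^T)\hat L^{-T}.$$

The new problem is positive and normalized. It has the same denominator, so $\chi=1$, and its optimal value is $t^*/M$. Apply (5) with accuracy $\varepsilon/(3dm^2)$. $\square$

### 6.2. Rational data

**Theorem 15.** *Consider Examples 1–4, or Example 5 without input, with rational data of bit length $L$. Given a rational $\varepsilon\in(0,1]$, one can find a rational feasible pair $(t,X)$ with $t\le t^*+\varepsilon$ in time polynomial in $L$ and the bit length of $\varepsilon$.*

**Proof.** A positive eigenvalue of a rational symmetric matrix is at least $2^{-\mathrm{poly}}$, where "poly" is a polynomial in the bit length of the matrix. Thus normalization changes the scale of $t$ by a factor at most $2^{\mathrm{poly}(L)}$. For the same reason, $\chi(B)\le2^{\mathrm{poly}(L)}$ in Examples 1 and 2, and $\sigma\ge2^{-\mathrm{poly}(L)}$ in Example 3. Theorem 11 and Proposition 12 now give an explicit integer $\theta\ge\Theta(\varepsilon/4)$ of polynomial bit length.

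For rational $t$, let

$$D_t=\{X\in\mathbb E\mid I\preceq X\preceq4\theta I,\ A(X)\preceq tB(X)\}.$$

There is an $X$ with $2I\preceq X\preceq3\theta I$ that is feasible at level $t^*+\varepsilon/4$. If $t\ge t^*+\varepsilon/2$, then $S_t(X)\succeq(\varepsilon/2)B(I)$. So $D_t$ contains a ball around $X$ of explicitly known radius $2^{-\mathrm{poly}}$.

Symmetric Gaussian elimination provides a separation routine for $D_t$. By P.2, we can either find a point of $D_t$ or conclude that $t<t^*+\varepsilon/2$. Bisection on an initial interval of length $2^{\mathrm{poly}(L)}$ finishes the proof. $\square$

### 6.3. State feedback

By *semidefinite feasibility* we mean the problem of deciding, for integer symmetric matrices $H_l$, whether $H_0+\sum_ly_lH_l\succeq0$ has a real solution. No polynomial-time algorithm for it is known. Testing the sign of a number given by an arithmetic circuit reduces to it [21]; see also [5].

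**Theorem 16.** (i) *The following problems are equivalent under polynomial-time many-one reductions:*

- (a) *semidefinite feasibility;*
- (b) *quadratic stabilizability in Example 5, with integer data;*
- (c) *the same problem under the promise that $t^*\in\{-\infty,2\}$.*

(ii) *For every $p\ge2$ there is a quadratically stabilizable family with $O(p)$ states, $O(p^2)$ inputs, $O(p^2)$ pairs $(F_i,G_i)$ and entries in $\{0,\pm1,\pm2\}$, such that every gain satisfying* (2) *with $t\le0$ has $\|K\|\ge2^{2^{p-1}}$.*

**Proof.** Problem (c) is a special case of (b). By homogeneity, $t^*<0$ if and only if the system

$$Q\succeq I,\qquad F_iQ+QF_i^T+G_iY+Y^TG_i^T\preceq-I\quad(i\le N)$$

is solvable. So (b) reduces to (a). We reduce (a) to (c) in two steps.

*Step 1: a strict homogeneous inequality.* For $\gamma\in\{2,\frac12\}$ and $k\ge1$, consider

$$z_0>\gamma a,\qquad\begin{pmatrix}z_{j+1}&z_j\\z_j&a\end{pmatrix}\succ0\quad(0\le j<k),\qquad b>z_k .\tag{7}$$

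This system is solvable in $z$ exactly when $a>0$ and $b>\gamma^{2^k}a$.

Write $H(y)=H_0+\sum_ly_lH_l$. Apply P.3 to the system $H(y)=WW^T$, $y_l^2\le r$, projected onto $r$. We obtain a polynomially bounded $k$ such that, if $H(y)\succeq0$ is solvable, it has a solution with $\|y\|_\infty<2^{2^k}$.

If it is not solvable, consider those $\delta$ for which $H(y)+\delta I\succeq0$ has a solution with $\|y\|_\infty\le2^{2^k}$. By compactness they form a closed half-line with a positive endpoint. The number $2^{2^k}$ is defined by $k$ squarings. So P.3 gives a polynomially bounded $k'$ such that the endpoint exceeds $2^{-2^{k'}}$.

It follows that $H(y)\succeq0$ is solvable if and only if the following system is:

$$y_0H_0+\sum_ly_lH_l+\delta I\succ0,\qquad|y_l|<w,\qquad y_0>2^{-2^k}w>0,\qquad y_0>2^{2^{k'}}\delta>0 .$$

By (7), this is a strict homogeneous linear matrix inequality of polynomial size. Rename it $\sum_lh_lH_l\succ0$. We may assume that its order $n$ is a power of two: pad it with an identity block multiplied by a new variable.

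*Step 2: averaging.* Let $U_1,\dots,U_{n^2}$ be all Kronecker products of $\log_2n$ factors taken from

$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

They are signed permutation matrices, and they form an orthogonal basis of $\mathbb R^{n\times n}$. This gives the standard identity

$$\frac1{n^2}\sum_iU_i^TYU_i=\frac{\operatorname{tr}Y}{n}\,I\qquad(Y\in\mathbb R^{n\times n}).$$

Take $F_i=I$, and let $G_i$ be the block row with blocks $-U_iH_lU_i^T$. Split $K$ into the corresponding square blocks $K_l$.

Suppose (2) holds. Multiply its $i$th inequality by $U_i^T$ on the left and by $U_i$ on the right, and average over $i$. We get

$$\Big(1-\frac t2\Big)I\preceq\sum_lh_lH_l,\qquad h_l=\frac{\operatorname{tr}(K_lQ)}{\operatorname{tr}Q}.\tag{8}$$

If $\sum_lh_lH_l\succ0$ has no solution, then (8) gives $t\ge2$, and $K=0$ attains $t=2$. If it has a solution $h$, take $Q=I$ and $K_l=sh_lI$. Letting $s\to\infty$ gives $t^*=-\infty$. This proves (i).

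For (ii), apply Step 2 to the strictly solvable inequality with diagonal blocks

$$h_1-2h_0,\qquad\begin{pmatrix}h_{j+1}&h_j\\h_j&h_0\end{pmatrix}\quad(1\le j<p).$$

When $t\le0$, (8) gives $h_0\ge1$, $h_1\ge2h_0$ and $h_{j+1}h_0\ge h_j^2$. Hence $h_p\ge2^{2^{p-1}}$. The formula for $h_p$ in (8) gives $h_p\le\|K\|$. $\square$

**Remark 17.** For a fixed gain, Proposition 12(ii) applies to the closed-loop matrices. Thus a nearly optimal $Q$ can always be chosen with condition number at most $\max\{2,\,O(1)\max_i\|F_i+G_iK\|^2/\varepsilon^2\}^{n-1}$. Doubly exponential ill-conditioning in Example 5 can therefore be forced only through the size of the gain.

## Appendix

**Proof of Theorem 10.** We use induction on $n$. Take matrices of unit trace that are feasible at levels tending to $t^*$. A limit point $X_1\succeq0$ is nonzero and satisfies $A(X_1)\preceq t^*B(X_1)$. If $X_1\succ0$, we are done. This covers $n=1$.

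Otherwise, let $\Pi$ be the projection onto the range of $X_1$, and let $R$ be the projection onto the range of $B(X_1)$. Put $W=\ker R$. For $w\in W$, both $|w|^2_{A(X_1)}$ and $|w|^2_{B(X_1)}$ vanish. Since $\Pi$ is bounded by a multiple of $X_1$, the same holds with $\Pi$ in place of $X_1$. By P.0, the restrictions to $W$ of the quadratic forms $A(X)$ and $B(X)$ depend only on $\Pi^\perp X\Pi^\perp$.

If $W\ne0$, these restrictions define a positive normalized problem on $\Pi^\perp\mathbb E\Pi^\perp$, of order less than $n$. Its optimal value is at most $t^*$, because every feasible $X$ compresses to a feasible matrix. By induction there is a $C_1$ such that, for every $\varepsilon\in(0,1]$, some $T$ satisfies

$$C_1^{-1}\varepsilon^{2(n-2)}\Pi^\perp\preceq T\preceq\Pi^\perp,\qquad|w|^2_{A(T)}\le(t^*+\varepsilon/8)\,|w|^2_{B(T)}\quad(w\in W).$$

If $W=0$, take $T=\Pi^\perp$. In both cases Lemma 8 with $\eta=\varepsilon/8$ gives

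$$A(T)\preceq(t^*+\varepsilon)B(T)+(80/\varepsilon)R .$$

Choose $c\in(0,1]$ with $cR\preceq B(X_1)$, and put $X=X_1+(c\varepsilon^2/80)T$. Then

$$A(X)\preceq t^*B(X_1)+\varepsilon cR+(t^*+\varepsilon)B(X-X_1)\preceq(t^*+\varepsilon)B(X).$$

Finally, $\operatorname{cond}X\le C\varepsilon^{-2(n-1)}$, with $C$ independent of $\varepsilon$. $\square$

**Proof of Theorem 11.** Write $\chi=\chi(B)$.

(1) *The upper bound.* Assume $\chi<\infty$. Put $\eta=\varepsilon/8$, $t=t^*+\eta$ and $\Gamma=20\chi/\eta^2$. Take any $X$ feasible at level $t$, and use the notation of Section 4.2.

For $j\in\mathcal J$, let $R_j$ be the projection onto the range of $B(\Pi_j)$. By the definition of $\chi$, we have $R_j\preceq\chi B(\Pi_j)$. If $w\in\ker R_j$, then $|w|^2_{B(X\Pi_j)}=0$, because $0\preceq X\Pi_j\preceq\lambda_1\Pi_j$. Therefore

$$|w|^2_{A(T_j)}\le|w|^2_{A(X)}\le t|w|^2_{B(X)}=t|w|^2_{B(T_j)} .$$

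Lemma 8 now gives the hypothesis of Lemma 9, with $t'=t+6\eta$ and $\gamma=10\chi/\eta$. The resulting $X'$ is feasible at level $t+7\eta=t^*+\varepsilon$, and

$$\operatorname{cond}X'\le\Gamma^{n-1}=(1280\chi/\varepsilon^2)^{n-1}.$$

(2) *The lower bound.* For a projection $\Pi\in\mathbb E$ and a unit vector $w$, define a member of $\mathcal A$ by

$$A_{\Pi,w}(X)=n^{-1}\operatorname{tr}(X\Pi^\perp)\,ww^T .$$

Put $\sigma=|w|^2_{B(\Pi)}$. Let $(t,X)$ be feasible for this numerator, and put $s=\operatorname{tr}(X\Pi^\perp)$. By P.0, $X\preceq2\|X\|\Pi+2sI$. Testing the constraint on $w$ gives

$$s/n\le2t\,(\sigma\|X\|+s).\tag{A.1}$$

Now let $w$ be an eigenvector of $B(\Pi)$ with eigenvalue $\sigma>0$. The matrix $\Pi+\delta\Pi^\perp$ is feasible at level $\delta/\sigma$ for every $\delta>0$, so $t^*=0$. For $t\le1/(4n)$, (A.1) gives $s\le\sigma\|X\|$. If $\Pi\ne I$, then $\lambda_{\min}(X)\le s$, so $\operatorname{cond}X\ge1/\sigma$. If $\Pi=I$, then $\sigma=1$ and this is trivial. Taking the supremum over $\Pi$ and $w$ proves (4).

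(3) *Proof of* (iii). Put $\varepsilon=(\delta(1280\chi)^{n-1})^{1/(2n-1)}$. Then $2\varepsilon\le72\sqrt\chi\,\delta^{1/(2n-1)}$. We may assume $0<\varepsilon\le1$, since both optimal values lie in $[0,1]$. By (1), some $X$ with $I\preceq X\preceq(\varepsilon/\delta)I$ is feasible for $A$ at level $t^*(A)+\varepsilon$. Then

$$A'(X)\preceq(t^*(A)+\varepsilon)B(X)+\varepsilon I\preceq(t^*(A)+2\varepsilon)B(X).$$

Interchanging $A$ and $A'$ proves (iii). In particular, (a) implies (c).

(4) (c) *implies* (a). Suppose $\chi=\infty$. Choose projections $\Pi_k$ and unit eigenvectors $w_k$ of $B(\Pi_k)$ whose eigenvalues are positive and tend to zero. Passing to a subsequence, $\Pi_k\to\Pi$ and $w_k\to w$. Then $|w|^2_{B(\Pi)}=0$, so $\Pi\ne I$.

By (2), $t^*(A_{\Pi_k,w_k})=0$ for all $k$. For the limit map, (A.1) holds with $\sigma=0$ and $s>0$. Hence $t^*(A_{\Pi,w})\ge1/(2n)$, and $t^*$ is discontinuous.

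(5) (a) *is equivalent to* (b). If $X\succeq0$ and $\Pi$ is the projection onto its range, then $B(X)$ and $B(\Pi)$ have the same rank. The projections in $\mathbb E$ form a compact set. Its connected components are products of Grassmannians, one for each list of block ranks. Thus (b) says that $\operatorname{rank}B(\Pi)$ is locally constant.

If it is, then the least positive eigenvalue of $B(\Pi)$ is continuous on each component where $B(\Pi)\ne0$. It is therefore bounded away from zero, which is (a). Conversely, under (a) the spectrum of $B(\Pi)$ avoids $(0,1/\chi)$, so the rank is locally constant. $\square$

**Proof of Proposition 12.** Put $\eta=\varepsilon/3$ and $t=t^*+\eta$, and take $X$ feasible at level $t$.

(i) Order the ratios so that the numbers $\lambda_i=\langle B_i,X\rangle$ are nonincreasing. Put $\gamma=3m/\sigma$ and $\Gamma=2\gamma/\eta$. Since $\sigma\le2m$, we have $\Gamma\ge2$. Form $\mathcal J$, $\mu_i$ and $\beta_j$ for this sequence.

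For $0\le j<m$, let $P_j$ be the projection onto the range of $D_j=\sum_{i>j}(A_i+B_i)$, and now let $T_j=P_jXP_j$. Since $\sigma P_j\preceq D_j$ and $t\le2$,

$$\operatorname{tr}T_j\le\langle D_j,X\rangle/\sigma\le\gamma\lambda_{j+1}.$$

For $i>j$, we have $\langle A_i,T_j\rangle=\langle A_i,X\rangle\le t\lambda_i$ and $\langle B_i,T_j\rangle=\lambda_i$. For $i\le j$, we use $\langle A_i,T_j\rangle\le\operatorname{tr}T_j$. By (3), the matrix $X'=T_0+\sum_{j\in\mathcal J}\beta_jT_j$ satisfies

$$\langle B_i,X'\rangle\ge\mu_i,\qquad\langle A_i,X'\rangle\le(t+\eta)\mu_i,\qquad\operatorname{tr}X'\le2\gamma\mu_1 .$$

So $X'+\eta\mu_mI$ is feasible at level $t+2\eta=t^*+\varepsilon$. Its condition number is at most $1+2\gamma\mu_1/(\eta\mu_m)\le1+\Gamma^m$.

(ii) Normalization is immediate, and $X=I$ gives $t^*\le1$. Testing (2) on an eigenvector of $X$ gives $t^*\ge-1$.

Use Section 4.2 with $\Gamma=2/\eta^2$. Let $F=F_i$ and $j\in\mathcal J$, and write $u=v+w$ with $v=\Pi_ju$. Since $T_ju=T_jw=Xw$,

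$$
\begin{aligned}
u^T(FT_j+T_jF^T)u&=2w^TXF^Tw+2w^TT_jF^Tv\\
&\le(t+\eta)|u|^2_{T_j}+\frac{\lambda_{j+1}}{\eta}|v|^2 .
\end{aligned}
$$

Lemma 9 applies with $t'=t+\eta$ and $\gamma=1/\eta$. It gives a matrix feasible at level $t+2\eta=t^*+\varepsilon$, with condition number at most $(18/\varepsilon^2)^{n-1}$. $\square$

**Proof of the claims in Remark 13.** (a) An eigenvector of $J$ gives $t^*\ge1/4$. The matrices $\sum_k(1+s)^{-k}(J^k)^TJ^k$, $s>0$, give equality. If $J^TXJ\preceq(1+s)X$, then for all $k\ge n$

$$\binom{k}{n-1}^2\le\|J^k\|^2\le(1+s)^k\operatorname{cond}X .$$

Take $s=4\varepsilon$ and $k=\lceil n/s\rceil$. Then $\binom{k}{n-1}\ge s^{-(n-1)}$ and $(1+s)^k\le e^{n+1}$.

(b) The constraints say that $x_1/x_0\ge1/t$ and $x_{j+1}/x_0\ge(x_j/x_0)^2/t^2$. They are solvable for every $t>0$. For $t\le1$ they force $x_k/x_0\ge t^{-2^{k-1}}$.

(c) Let $X=\mathrm{Diag}(x,x',X_0,X_1,\dots,X_k)$. Here $x,x'$ are scalars, $X_0$ has order $k+2$, and the other blocks have order 2. Define $A$ and $B$ by their quadratic forms in $z=(z_0,\dots,z_{k+1})$:

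$$
\begin{aligned}
|z|^2_{A(X)}&=x(z_1-z_0/2)^2+x'z_{k+1}^2+|z|^2_{X_0}+\sum_{j=1}^k|(z_0,z_j)|^2_{X_j},\\
|z|^2_{B(X)}&=16x(z_1-z_0/2)^2+16x'z_{k+1}^2+|z|^2_{X_0}+\sum_{j=1}^k|(z_j,z_{j+1})|^2_{X_j}.
\end{aligned}
$$

Suppose that some $t>1/16$ is infeasible. By separation there is a nonzero $Z\succeq0$ with $\langle Z,S_t(X)\rangle\le0$ for all $X\succeq0$. Write $Z$ as the Gram matrix of vectors $\zeta_0,\dots,\zeta_{k+1}$.

The blocks $x$ and $x'$ give $\zeta_1=\zeta_0/2$ and $\zeta_{k+1}=0$. The block $X_j$ gives

$$t\,\mathrm{Gram}(\zeta_j,\zeta_{j+1})\preceq\mathrm{Gram}(\zeta_0,\zeta_j).$$

If $\zeta_j=c\zeta_0$, then $(c,-1)$ lies in the kernel of the right-hand side, so $\zeta_{j+1}=c^2\zeta_0$. By induction, $\zeta_j=2^{-2^{j-1}}\zeta_0$ for $j\ge1$. Since $\zeta_{k+1}=0$, all these vectors vanish, contrary to $Z\ne0$. Thus $t^*\le1/16$.

Now let $X$ be feasible at level $1/2$. Take $z_0=1$ and $z_j=2^{-2^{j-1}}$ for $j\ge1$. Since $(z_j,z_{j+1})=z_j(z_0,z_j)$, the blocks $X_1,\dots,X_k$ contribute nonpositive terms to $z^TS_{1/2}(X)z$. The block $x$ contributes zero. Hence

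$$0\le7x'z_{k+1}^2-\tfrac12|z|^2_{X_0}\le7\lambda_{\max}(X)\,2^{-2^{k+1}}-\tfrac12\lambda_{\min}(X),$$

which gives the stated bound. $\square$
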